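# The Optimal Approximation Factor In Generative Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generative semi-supervised learning one hopes that unlabelled data will pay for fitting the feature distribution, so that labels need only pay for the classifier. For bounded models, the reweighted likelihood of Fox-Roberts and Rosten achieves this without bias in Kullback-Leibler divergence. We determine what the same division of labour costs in total variation, where finite sample guarantees exist for arbitrary model/distribution pairs. The optimal approximation factor is exactly 7 for learners which return a member of the model, and exactly 4 for unrestricted learners. The supervised factors are 3 and 2. For any factor in between, even unlimited unlabelled data improves the worst case error by at most a constant multiple. More generally, when samples are labelled in several stages, we find the minimax error for every attainable factor and all sample sizes. Its order changes only at the factors 3, 7, 11, … for the first kind of learner, and 2, 4, 6, … for the second.

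**Keywords:** semi-supervised, generative model, bias, total variation, hypothesis selection

## 1. Introduction

A generative model is often much more complex than the classifier it induces. Two Gaussian classes in $\mathbb R^d$ with a shared covariance have order $d^2$ parameters, but only $d+1$ combinations of them affect the distribution of the label $Y$ given the feature $X$. When labels are expensive, we would like their number to depend on the smaller figure.

Suppose we have $N$ samples from a distribution $P$, of which $N_L=\lambda N$ are labelled, and a model $\{Q_\theta\}$ which need not contain $P$. Fox-Roberts and Rosten (2014) proved that maximum likelihood asymptotically comes within a factor $1/\lambda$ of the smallest Kullback-Leibler (KL) divergence available in the model. They reduced this factor to 1 by instead maximising

$$\frac1N\sum_{i=1}^{N}\log Q_\theta(x_i)+\frac1{N_L}\sum_{i=1}^{N_L}\log Q_\theta(y_i|x_i).\tag{1}$$

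This objective divides the work as we would wish. Let the model contain $m_1$ distinct marginals and $m_2$ distinct conditionals, with bounded log likelihood ratios. Applying Hoeffding's inequality to each sum shows that the excess divergence is at most of order

$$\sqrt{\frac{\log m_1}{N}}+\sqrt{\frac{\log m_2}{N_L}}.\tag{2}$$

Without boundedness, no rule for selecting $\theta$ has such a guarantee, since an event too rare to observe can make the divergence of the selected model infinite. The usual remedy is to use the total variation distance $TV$, and to ask for an estimate $\hat P$ satisfying

$$TV(P,\hat P)\le C\cdot\mathrm{opt}+\varepsilon,\qquad \mathrm{opt}=\inf_\theta TV(P,Q_\theta).\tag{3}$$

A learner is *proper* if $\hat P$ always belongs to the model. With fully labelled data, the best factor $C$ is known to be 3 for proper learners and 2 for unrestricted ones.

This paper asks how small $C$ can be when the labels pay only for the classifier, that is, when $\varepsilon$ is to have the order of Equation (2). We prove that the best achievable $\varepsilon$ is as follows, up to constants and truncation at 1.

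| Proper | Unrestricted | Minimax $\varepsilon$ |
|---|---|---|
| $3\le C<7$ | $2\le C<4$ | $\sqrt{\log(m_1m_2)/N_L}$ |
| $C\ge7$ | $C\ge4$ | $\sqrt{\log m_1/N}+\sqrt{\log m_2/N_L}$ |

The first row is achieved by discarding the unlabelled data. Thus any learner which improves on the supervised rate for all models must accept more bias than supervised learning does. Theorem 8 gives the corresponding result for any number of labelling stages.

## 2. Previous Work

Cozman et al. (2003) described the bias which unlabelled data introduces into a misspecified likelihood. Fox-Roberts and Rosten (2014) bounded and removed it, and Schmutz et al. (2022) debiased more general objectives. Erol et al. (2023) and Erol and Zheng (2024) studied minimax semi-supervised estimation over all distributions on a finite alphabet, where misspecification does not arise.

### 2.1 Hypothesis Selection

With complete data, Equation (3) is the hypothesis selection problem. The estimator of Yatracos (1985) attains $C=3$ (see Devroye and Lugosi, 2001). Bousquet et al. (2019) showed that this is optimal for proper learners and that unrestricted learners attain 2, matching a lower bound from Chan et al. (2014). The sample complexity of factor 2 was made nearly optimal by Bousquet et al. (2021), and optimal by Kale et al. (2026) and Aamand et al. (2026).

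These results can be applied to our problem directly in two ways. Using the labelled data alone gives the first row of the table. Treating "unlabelled" as an extra label shrinks distances by a factor between $\lambda$ and 1, and so guarantees only $C=3/\lambda$. Our learner replaces this by 7.

We borrow several ideas. Seeking a distribution which is as close to every hypothesis as $P$ is comes from Bousquet et al. (2019), whose lower bound also hides perturbations on small random sets. Multiplicative weights with balanced tests are used for complete data by Zou (2026). With one stage, our Theorem 5 only recovers the sample bound of Kale et al. and Aamand et al. Our contribution concerns two or more stages.

Rohatgi et al. (2025) found a related effect in sequence modelling. Next-token objectives suffer a squared Hellinger approximation factor linear in the sequence length, although other estimators achieve a constant. Theorem 9 shows that with incomplete data, linear growth is forced on every proper learner.

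## 3. Upper And Lower Bounds On The Approximation Factor

We first construct a learner, then show that its factors cannot be improved, and finally combine the two results.

### 3.1 Notation And Conditions

**Condition 1** *A sample consists of $K$ stages $X=(X_1,\dots,X_K)$, each taking values in a finite set. Its distribution $P$ is arbitrary.*

The sizes of these sets appear in none of our bounds. Section 4 treats continuous features. We write $X_{1:k}$ for the first $k$ stages, $R_{1:k}$ for their law under a distribution $R$, and $R\phi$ for the expectation of $\phi$ under $R$. Also $TV(R,R')=\frac12\sum_x|R(x)-R'(x)|$.

**Condition 2** *We observe $N$ independent copies of $(T,X_{1:T})$, where $T\in\{0,\dots,K\}$ is independent of $X$. The probabilities $p_k=\Pr(T\ge k)$ are positive and known.*

The expected number of samples reaching stage $k$ is $n_k=Np_k$, which is non-increasing in $k$. Ordinary semi-supervised learning has $K=2$, $X_2=Y$, $n_1=N$ and $n_2=\lambda N$.

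**Condition 3** *For each $k$ there is a set $\mathcal Q_k$ of at most $m_k$ conditional distributions $q(x_k|x_{1:k-1})$, where $m_k\ge2$. Every member of the model is a product $q_1q_2\cdots q_K$ with $q_k\in\mathcal Q_k$.*

The model need not contain every such product, so its stages may share parameters.

Fix $N$, $(p_k)$ and $(m_k)$. Let $\mathcal E(C)$ be the infimum of those $\varepsilon\ge0$ with the following property: for all sample spaces and models satisfying these conditions, some learner achieves Equation (3) with probability at least $2/3$ under every $P$. Learners may be randomised. Define $\mathcal E_{\rm prop}(C)$ in the same way using proper learners.

### 3.2 Bounding The Joint Distance With Stagewise Distances

Equation (1) rests on the chain rule for KL divergence. In total variation a standard pair of inequalities takes its place. For $q\in\mathcal Q_k$ define

$$F_q(R)=TV(R_{1:k},\,R_{1:k-1}\,q).$$

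**Lemma 4** *For any distribution $R$ and any $Q=q_1\cdots q_K$,*

$$TV(R,Q)\le\sum_{k=1}^K F_{q_k}(R)\le(2K-1)\,TV(R,Q).$$

**Proof** Let $H_k=R_{1:k}\,q_{k+1}\cdots q_K$, so that $H_0=Q$ and $H_K=R$. Appending the same conditionals to two distributions preserves their distance. Hence $TV(H_k,H_{k-1})=F_{q_k}(R)$, and the triangle inequality gives the first bound. For the second,

$$F_{q_k}(R)\le TV(R_{1:k},Q_{1:k})+TV(Q_{1:k-1},R_{1:k-1}).$$

Each term is at most $TV(R,Q)$, and the last vanishes when $k=1$. ■

### 3.3 Upper Bounds

The numbers $F_q(P)$ cannot be estimated uniformly over sample spaces. We can nevertheless find one distribution at which every $F_q$ is nearly as small as it is at $P$. The accuracy at stage $k$ is governed by $n_k$ and $m_k$, however complex the other stages are.

**Theorem 5** *Subject to the conditions in 3.1, let $\beta\in(0,1)$, $\Lambda_k=\log(2Km_k/\beta)$ and $\varepsilon_0=8\sum_k\sqrt{\Lambda_k/n_k}$. There is a learner returning a distribution $\bar R$ and a parameter $\hat\theta$ such that, with probability at least $1-\beta$,*

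$$TV(P,\bar R)\le2K\,\mathrm{opt}+\varepsilon_0,\qquad TV(P,Q_{\hat\theta})\le(4K-1)\,\mathrm{opt}+2\varepsilon_0.$$

**Proof** Throughout, $q$ ranges over the conditionals of all stages, and $k$ denotes the stage of $q$. Let $\Phi_q$ be the compact convex set of functions

$$\phi(x)=h(x_{1:k})-\sum_{x'}q(x'|x_{1:k-1})\,h(x_{1:k-1},x'),\qquad 0\le h\le1.$$

These take values in $[-1,1]$ and depend only on $x_{1:k}$. We have $F_q(R)=\max_{\phi\in\Phi_q}R\phi$, so $F_q$ is convex.

*The learner.* Set $\eta_k=\frac12\min(1,\sqrt{\Lambda_k/n_k})$ and $W_{q,0}=1/(Km_k)$. Before reading sample $i$, find a saddle point $(R_i,(\phi_{q,i})_q)$ of the bilinear game

$$\min_R\ \max_{(\phi_q)\in\prod_q\Phi_q}\ \sum_q W_{q,i-1}\,\eta_k\,p_k\,R\phi_q,\tag{4}$$

where $R$ ranges over all distributions. One exists by von Neumann's minimax theorem. Then read the sample and put

$$G_{q,i}=\mathbf 1[T^{(i)}\ge k]\big(F_q(R_i)-\phi_{q,i}(X^{(i)})\big),\qquad W_{q,i}=W_{q,i-1}(1+\eta_kG_{q,i}).$$

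This is the multiplicative update of Cesa-Bianchi et al. (2007), and it uses only observed stages. Finally let $\bar R=N^{-1}\sum_iR_i$, and let $Q_{\hat\theta}$ be a member of the model nearest to $\bar R$.

*The total weight does not grow in expectation.* Since $G_{q,i}\in[-1,2]$, all weights stay positive. Each $\phi_{q,i}$ is therefore a maximiser for $R_i$, so $R_i\phi_{q,i}=F_q(R_i)$. Writing $\mathbb E_i$ for expectation given the first $i-1$ samples, Condition 2 gives

$$\mathbb E_iG_{q,i}=p_k(R_i\phi_{q,i}-P\phi_{q,i}).\tag{5}$$

The distribution $P$ was available to the minimising player in Equation (4). Hence $\sum_qW_{q,i-1}\eta_k\mathbb E_iG_{q,i}\le0$, and so $\mathbb E\sum_qW_{q,N}\le1$.

*A poorly fitted conditional gains weight.* Put $\Delta_{q,i}=F_q(R_i)-F_q(P)$. By Equation (5), $\mathbb E_iG_{q,i}\ge p_k\Delta_{q,i}$. Also $\mathbb E_iG_{q,i}^2\le4p_k$. Using $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-\frac12$,

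$$\mathbb E_i(1+\eta_kG_{q,i})^{-1}\le\exp\big(-\eta_kp_k\Delta_{q,i}+8\eta_k^2p_k\big).$$

As $\Delta_{q,i}$ is determined before sample $i$ is read, the variable

$$V_q=\frac{W_{q,0}}{W_{q,N}}\exp\Big(\eta_kp_k\sum_i\Delta_{q,i}-8\eta_k^2n_k\Big)$$

has expectation at most 1.

*Combining the two.* By Markov's inequality, $\sum_q(W_{q,N}+W_{q,0}V_q)\le2/\beta$ with probability at least $1-\beta$. On this event, both $W_{q,N}/W_{q,0}$ and $V_q$ are at most $e^{\Lambda_k}$ for every $q$. Multiplying these bounds, taking logarithms and using convexity,

$$F_q(\bar R)-F_q(P)\le\frac1N\sum_i\Delta_{q,i}\le8\eta_k+\frac{2\Lambda_k}{\eta_kn_k}.$$

If $\Lambda_k\le n_k$, the right side equals $8\sqrt{\Lambda_k/n_k}$. Otherwise the left side is at most this quantity anyway, because $F_q\le1$. Applying Lemma 4 first to $\bar R$ and then to $P$, we obtain for every $\theta$

$$TV(\bar R,Q_\theta)\le(2K-1)\,TV(P,Q_\theta)+\varepsilon_0.\tag{6}$$

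Let $Q^\star$ attain opt. Then $TV(P,\bar R)\le\mathrm{opt}+TV(\bar R,Q^\star)$ and $TV(P,Q_{\hat\theta})\le\mathrm{opt}+2\,TV(\bar R,Q^\star)$. Equation (6) gives both claims. ■

### 3.4 A Family Of Indistinguishable Distributions

To show that these factors are exact, we need distributions for which all the triangle inequalities above are nearly tight at once, and about which the data says almost nothing. We shall hide one bit in each stage. Each hidden bit will look ordinary on its own, so it can be located only through its dependence on the others.

Let $K\ge2$ and $0<\kappa\le\frac14$. Put $d_k=\lfloor m_k/2\rfloor$ for $k<K$, and $d_K=1$. Stage $k$ consists of bits $A_{k,1},\dots,A_{k,d_k}$. Stage 1 also contains a cell $B\in\{1,2\}$ and a sign $S\in\{-1,1\}$. Under the reference distribution $\nu$, all these variables are independent, $B$ and $S$ are uniform, and each bit equals 1 with probability $\kappa$.

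A parameter $\theta=(c,j_1,\dots,j_K)$ selects a cell $c$ and one bit from each stage. Write $z_k=A_{k,j_k}/\kappa$, which has mean 1 under $\nu$. Let $P_\theta$ have density 1 with respect to $\nu$ when $B\ne c$, and density

$$g=(1+t)^{1-K}\prod_{k=1}^K(1+tz_k)-t\prod_{k=1}^Kz_k\tag{7}$$

when $B=c$. Here $t=t(S)>-1$ will be chosen so that $g\ge0$. Averaging over all but one of the $z_k$ gives

$$\mathbb E_\nu[g\mid S,z_k]=(1+tz_k)-tz_k=1.\tag{8}$$

In particular, $P_\theta$ is a probability distribution, and the law of $X_1$ does not depend on $\theta$. Let $v=\chi^2(P_\theta\|\nu)$, which is also the same for all $\theta$.

**Lemma 6** *Suppose that $v\,n_{k+1}\le(\log m_k)/(18K)$ for all $k<K$. Then any rule for guessing $c$ from the data errs with probability greater than $1/3$ under some $P_\theta$.*

**Proof** We use the second moment method (see Ingster and Suslina, 2003). Let $\ell_\theta$ be the likelihood ratio of one observation under $P_\theta$ against $\nu$. Given $T=\tau$, it equals $\mathbb E_\nu[dP_\theta/d\nu\mid X_{1:\tau}]$.

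Take $\theta,\theta'$ with the same cell, and let $k$ be the first stage at which they select the same bit. Such a stage exists because $d_K=1$. There are three cases.

- If $\tau=0$, both likelihood ratios equal 1.
- If $1\le\tau\le k$, then $\ell_{\theta'}$ does not involve $z_1,\dots,z_{\tau-1}$. Averaging $\ell_\theta$ over these variables gives 1, by Equation (8). Hence $\mathbb E_\nu[\ell_\theta\ell_{\theta'}\mid T=\tau]=1$.
- If $\tau>k$, the Cauchy-Schwarz and Jensen inequalities bound this expectation by $1+v$.

Thus $\mathbb E_\nu\ell_\theta\ell_{\theta'}\le1+vp_{k+1}$, where $p_{K+1}=0$.

Let $\mathbb P_c$ be the law of the whole data set when the cell is $c$ and the indices $j_k$ are independent and uniform. Let $\mathbb P_0$ be its law under $\nu$. Two independent choices of indices first agree at stage $k$ with probability at most $1/d_k$. Therefore

$$\chi^2(\mathbb P_c\|\mathbb P_0)=\mathbb E_{\theta,\theta'}(\mathbb E_\nu\ell_\theta\ell_{\theta'})^N-1\le\sum_{k<K}\frac{e^{vn_{k+1}}-1}{d_k}.$$

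For $0\le u\le1$ we have

$$m^u-1\le u(m-1)\le2u\lfloor m/2\rfloor.\tag{9}$$

Taking $u=1/(18K)$ shows that the sum is less than $1/9$. Since $TV\le\frac12\sqrt{\chi^2}$, it follows that $TV(\mathbb P_1,\mathbb P_2)<1/3$. The error probabilities under $\mathbb P_1$ and $\mathbb P_2$ therefore sum to more than $2/3$. ■

### 3.5 Lower Bounds

**Theorem 7** *Let $K\ge2$ and $0<\rho\le1$, and suppose that $\rho^2n_{k+1}\le\log m_k$ for all $k<K$. Then*

$$\mathcal E_{\rm prop}(C)\ge\gamma\rho\quad\text{for }0\le C<4K-1,\qquad \mathcal E(C)\ge\gamma\rho\quad\text{for }0\le C<2K,$$

*where $\gamma>0$ depends only on $K$ and $C$.*

**Proof** In Equation (7) take $t=S\delta$, where $0<\delta\le\kappa^K$. The first term is non-negative. The second reduces it only if $t>0$ and every $z_k=1/\kappa$. In that case the first term is at least 1, and the amount subtracted is $\delta\kappa^{-K}\le1$. Hence $g\ge0$.

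*The model.* Let $Q_\theta$ have density 1 when $B\neq c$, and density $(1+t)^{1-K}\prod_k(1+tz_k)$ when $B=c$. Within cell $c$, its first stage has density $1+tz_1$, which is normalised because $S$ is symmetric. Each later stage has conditional density $(1+tz_k)/(1+t)$ there. The conditional at stage $k$ is determined by $(c,j_k)$, so there are at most $2d_k\le m_k$ of them, as Condition 3 requires.

*The distances.* The densities of $P_\theta$ and $Q_\theta$ differ by $t\prod_kz_k$ on a cell of probability $\frac12$. So when $P=P_\theta$,

$$\mathrm{opt}\le TV(P_\theta,Q_\theta)=\delta/4.\tag{10}$$

Define $\xi=\sum_kz_k-(K-1)$ and $\zeta=\xi-\prod_kz_k$. Within cell $c$, the densities of $Q_\theta$ and $P_\theta$ are $1+t\xi+O(\delta^2)$ and $1+t\zeta+O(\delta^2)$ respectively. The implied constants depend only on $K$ and $\kappa$. Thus $v=O(\delta^2)$, and

$$TV(Q_\theta,\nu)=\tfrac\delta4\big(\mathbb E_\nu|\xi|+O(\delta)\big),\qquad TV(P_\theta,\nu)=\tfrac\delta4\big(\mathbb E_\nu|\zeta|+O(\delta)\big).$$

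The means of $\xi$ and $\zeta$ are 1 and 0. Both variables equal $-(K-1)$ when all selected bits are 0. When all selected bits are 1, we have $-\zeta\ge\kappa^{-K}-K/\kappa$. Using $|u|=u+2\max(-u,0)$,

$$\begin{aligned}\mathbb E_\nu|\xi|&\ge1+2(K-1)(1-\kappa)^K,\\ \mathbb E_\nu|\zeta|&\ge2(K-1)(1-\kappa)^K+2(1-K\kappa^{K-1}).\end{aligned}$$

As $\kappa\to0$ these bounds tend to $2K-1$ and $2K$. Given $\alpha>0$, we can therefore fix $\kappa$ so that, for all sufficiently small $\delta$,

$$TV(Q_\theta,\nu)\ge(2K-1-\alpha)\tfrac\delta4,\qquad TV(P_\theta,\nu)\ge(2K-\alpha)\tfrac\delta4.\tag{11}$$

Take $\delta=\gamma_0\rho$, with $\gamma_0=\gamma_0(K,\alpha)$ small enough for both Equation (11) and Lemma 6 to apply. This is possible because $vn_{k+1}=O(\gamma_0^2\log m_k)$.

*Proper learners.* Use the cell of the output $\hat\theta$ as a guess for $c$. When this guess is wrong, $P_\theta-\nu$ and $Q_{\hat\theta}-\nu$ have disjoint supports, so

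$$TV(P_\theta,Q_{\hat\theta})=TV(P_\theta,\nu)+TV(Q_{\hat\theta},\nu)\ge(4K-1-2\alpha)\tfrac\delta4.$$

*Unrestricted learners.* For $b=1,2$, let $e_b=\frac12\sum_{x:B=b}|\hat P(x)-\nu(x)|$, and guess a cell with the larger value. When this guess is wrong,

$$TV(P_\theta,\hat P)\ge TV(P_\theta,\nu)-e_c+e_{3-c}\ge(2K-\alpha)\tfrac\delta4.$$

In each case Lemma 6 gives a $\theta$ under which the guess is wrong with probability above $1/3$. Choose $\alpha$ to be one third of $4K-1-C$ in the first case, and one third of $2K-C$ in the second. By Equation (10), a wrong guess then means an error of at least $C\cdot\mathrm{opt}+\alpha\gamma_0\rho/4$. ■

For $K=2$ this construction has a binary label and just two classifiers, and it applies even if the feature distribution is known exactly. All the model's stagewise densities lie between $\frac12$ and 2. On these same examples, therefore, Equation (1) attains factor 1 in KL divergence with the error of Equation (2).

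### 3.6 The Complete Trade Off

A learner can reduce its factor by treating consecutive stages as one. It must then fit all of them using only the samples which reach the last. We now show that this is the only trade available. For $r\ge1$ define

$$\rho_r=\min\Bigg(1,\ \min_{\Pi}\ \max_{[a,b]\in\Pi}\sqrt{\frac{\log(m_am_{a+1}\cdots m_b)}{n_b}}\Bigg),$$

where $\Pi$ ranges over the partitions of $\{1,\dots,K\}$ into at most $r$ intervals.

**Theorem 8** *Subject to the conditions in 3.1,*

$$\mathcal E_{\rm prop}(C)\asymp\rho_{\lfloor(C+1)/4\rfloor}\quad\text{for }C\ge3,\qquad \mathcal E(C)\asymp\rho_{\lfloor C/2\rfloor}\quad\text{for }C\ge2,$$

*where $\asymp$ denotes equality up to positive factors depending only on $K$ and $C$.*

**Proof** Let $r$ be the index in the statement. Then $4r-1\le C<4(r+1)-1$ in the proper case, and $2r\le C<2(r+1)$ in the unrestricted case.

The upper bound is trivial if $\rho_r=1$. Otherwise take an optimal partition, and regard each interval $[a,b]$ as one stage. That stage has at most $m_a\cdots m_b$ conditionals and is fully observed with probability $p_b$. Theorem 5 with $\beta=1/3$ gives the bound.

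For the lower bound put $\rho=\rho_r/\sqrt K$. Call a pair of stages $i\le b$ *deficient* if $\rho^2n_b\le\log m_i$. An interval $[a,b]$ containing no deficient pair satisfies $\log(m_a\cdots m_b)<\rho_r^2n_b$. By the definition of $\rho_r$, the stages cannot be partitioned into $r$ or fewer such intervals.

*Case 1: no pair $(i,i)$ is deficient.* Set $a_1=1$. For $s=1,\dots,r$, let $a_{s+1}$ be the least $b$ such that $[a_s,b]$ contains a deficient pair. It exists, since otherwise $[a_1,a_2-1],\dots,[a_s,K]$ would be a partition of the excluded kind. By minimality, the pair has the form $(i_s,a_{s+1})$ with $a_s\le i_s<a_{s+1}$. Put $i_{r+1}=a_{r+1}$. Then $i_1<\dots<i_{r+1}$, and

$$\rho^2n_{i_{s+1}}\le\rho^2n_{a_{s+1}}\le\log m_{i_s},\qquad s=1,\dots,r.$$

Let every other stage take a single value. Theorem 7, applied to these $r+1$ stages, gives the lower bound.

*Case 2: some pair $(i,i)$ is deficient.* Here a standard well-specified example suffices. Let every other stage take a single value. Put $d=\lfloor m_i/2\rfloor$, and let $\nu$ be uniform on $\{-1,1\}^{2\times d}$. Let $Q_{c,j}$ have density $1+\delta x_{c,j}$ with $\delta=\rho/5$, and let $P$ be one of these distributions, so that $\mathrm{opt}=0$.

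For one observation, the likelihood ratios of $Q_{c,j}$ and $Q_{c,j'}$ have inner product $1+p_i\delta^2\mathbf 1[j=j']$. Averaging over $j$ as in Lemma 6, and using Equation (9),

$$\chi^2(\mathbb P_c\|\mathbb P_0)\le(e^{\delta^2n_i}-1)/d\le2/25<1/9.$$

So every guess of $c$ errs with probability above $1/3$ under some $Q_{c,j}$. Distinct members of the model are at distance $\delta/2$. Guessing $c$ from the member nearest to $\hat P$ shows that $TV(P,\hat P)\ge\delta/4$ with probability above $1/3$. ■

Taking $K=2$ gives the table in Section 1.

### 3.7 Other Divergences

Growth with the number of stages is not peculiar to total variation. Let $f:[0,\infty)\to[0,\infty)$ be convex with $f(1)=f'(1)=0$, and suppose that $f_\infty=\lim_{u\to\infty}f(u)/u$ is positive and finite. Let $D_f(P\|Q)=\sum_xQ(x)f(P(x)/Q(x))$, where a term with $Q(x)=0$ is read as $P(x)f_\infty$.

**Theorem 9** *Let $K\ge2$ and $0\le C<1+K(1+f(0)/f_\infty)$. There is a $\gamma>0$, depending only on $f$, $K$ and $C$, with the following property. If $n_{k+1}\le\gamma\log m_k$ for all $k<K$, then there is a model satisfying Condition 3 on which every proper learner has*

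$$D_f(P\|\hat P)\ge C\min_\theta D_f(P\|Q_\theta)+\gamma$$

*with probability above $1/3$ under some $P$.*

**Proof** Take $t=-\kappa$ in Equation (7). Within cell $c$, the selected bits are then all 1 with probability $\kappa$, and all 0 otherwise. Let $Q_\theta$ be obtained from $\nu$ by setting the selected bits to 0 when $B=c$. Its conditional at stage $k$ is again determined by $(c,j_k)$. As $\kappa\to0$,

$$2D_f(P_\theta\|Q_\theta)=f(1-\kappa)+\kappa f_\infty=\kappa f_\infty+o(\kappa).$$

Now suppose $\hat\theta$ has the wrong cell. In cell $c$, keep only the outcomes where the bits selected by $\theta$ are all 1 or are not all equal. In the other cell, keep only those which $Q_{\hat\theta}$ excludes. Since $f\ge0$,

$$\begin{aligned}2D_f(P_\theta\|Q_{\hat\theta})&\ge\kappa^Kf(\kappa^{1-K})+\big(1-(1-\kappa)^K-\kappa^K\big)f(0)+\big(1-(1-\kappa)^K\big)f_\infty\\&=\kappa\big(f_\infty+Kf(0)+Kf_\infty\big)+o(\kappa).\end{aligned}$$

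Fix $\kappa$ small enough that this strictly exceeds $2C\,D_f(P_\theta\|Q_\theta)$. The quantity $v$ depends only on $\kappa$ and $K$, so Lemma 6 gives the result for small enough $\gamma$. ■

For the squared Hellinger and Jensen-Shannon divergences this excludes every factor below $2K+1$. The hypothesis allows all the ratios $n_k/\log m_k$ to be arbitrarily large. We do not claim that these constants are sharp.

### 3.8 Summary

- If each of $K$ stages pays only for its own conditionals, the optimal total variation factor is $4K-1$ for proper learners and $2K$ for unrestricted ones.
- For smaller factors, merging consecutive stages is optimal up to a constant in the error.
- Proper learners also suffer linear growth in $K$ under every bounded $f$-divergence of the form in 3.7.

## 4. Continuous Generative Models

For $K=2$, factor 7 can also be reached by a simple estimator which applies to continuous features and infinite models. Like Equation (1), it has a marginal term using all the samples and a second term using the labelled ones.

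Let $Y$ take finitely many values, and let $Q_\theta$ have marginal density $q_\theta(x)$ and conditional $q_\theta(y|x)$. To avoid questions of measurability we take the model to be countable; passing to a dense subfamily does not change opt. Following Yatracos (1985), let $\mathcal A_1$ and $\mathcal A_2$ consist respectively of all sets of the form

$$\{x:q_\theta(x)>q_{\theta'}(x)\}\qquad\text{and}\qquad\{(x,y):q_\theta(y|x)>q_{\theta'}(y|x)\}.$$

Let $P_N$ be the empirical distribution of all $N$ features, and $P_L$ that of the $N_L\ge1$ labelled pairs, with $N_L$ now fixed. Define

$$M(\theta)=2\sup_{A\in\mathcal A_1}|Q_\theta(A)-P_N(A)|+\sup_{A\in\mathcal A_2}|Q_\theta(A)-P_L(A)|.$$

**Theorem 10** *Suppose $\mathcal A_1$ and $\mathcal A_2$ have VC dimensions at most $V_1,V_2\ge1$, and that $\hat\theta$ minimises $M$ to within $1/N$. Then for every $P$, with a universal constant $c_0$,*

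$$\mathbb E\,TV(P,Q_{\hat\theta})\le7\,\mathrm{opt}+c_0\big(\sqrt{V_1/N}+\sqrt{V_2/N_L}\big).$$

**Proof** Take two members $Q,Q'$ of the model, and let $\tau$ be the distance between their marginals. This distance is attained by a set in $\mathcal A_1$. Let $H$ combine the marginal of $Q$ with the conditional of $Q'$. Then $TV(H,Q')=\tau$. For the set $A\in\mathcal A_2$ comparing the two conditionals,

$$TV(Q,H)=Q(A)-H(A)\le Q(A)-Q'(A)+\tau.$$

Hence $TV(Q,Q')\le2\tau+Q(A)-Q'(A)$. It follows that for every $\theta$,

$$TV(Q_{\hat\theta},Q_\theta)\le M(\hat\theta)+M(\theta)\le2M(\theta)+1/N.$$

Also $M(\theta)\le3\,TV(P,Q_\theta)+e$, where $e=2\sup_{\mathcal A_1}|P_N-P|+\sup_{\mathcal A_2}|P_L-P|$. Therefore

$$TV(P,Q_{\hat\theta})\le7\,TV(P,Q_\theta)+2e+1/N.$$

Over a class of VC dimension at most $V$, the expected uniform deviation of an empirical distribution of $n$ samples is at most a universal multiple of $\sqrt{V/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Apply this to $e$ and take the infimum over $\theta$. ■

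Return to two Gaussian classes with a shared unknown covariance and labels $y=\pm1$. The sets in $\mathcal A_2$ have the form $\{y(w^\top x+b)>0\}$, so we may take $V_2=d+1$. The sets in $\mathcal A_1$ are defined by one fixed formula involving arithmetic and exponentials, so $V_1$ is finite (Karpinski and Macintyre, 1997).

Given enough unlabelled data, $O(d/\varepsilon^2)$ labels therefore give expected error at most $7\,\mathrm{opt}+\varepsilon$ for every $P$. Supervised learning needs order $d^2/\varepsilon^2$ samples even when the model is correct (Devroye et al., 2020).

## 5. Conclusions

The chain rule allows a reweighted likelihood to divide the work between labelled and unlabelled data without introducing bias. In total variation no learner can do this in general. The optimal factor rises from 3 to 7, or from 2 to 4, and each further stage of labelling adds 4 or 2 respectively.

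Our lower bounds are worst case over models, and our learners are not designed for computational efficiency. It remains open whether particular families, such as Gaussian classes, admit a factor below 7 with a number of labels governed only by the classifier.
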